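# Nested boxes and perfect sampling of truncated multinormal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ have a density on a product of bounded intervals. Fernández, Ferrari and Grynberg built a family of random boxes from independent uniform variables. They proved that, when the boxes shrink to points, these points form a stationary Gibbs sampler with marginal $\mu$. We give a simpler proof. The sampler is treated as the innermost box of a nest, and the theorem follows from one finite telescoping sum and one use of the coupling inequality. The same sum justifies a faster algorithm, and the formula needed for truncated normals is obtained by convexity.

## 1. Introduction

Probit and tobit models are often fitted by data augmentation (Tanner and Wong (1987)), which calls for repeated draws of a normal vector conditioned to lie in a product of intervals. The Gibbs sampler, as used by Geweke (1991) and Robert (1995), delivers such draws approximately. Fernández, Ferrari and Grynberg (2007), cited below as FFG, showed how to make them exact when the intervals are bounded. We reprove their main theorem, which concerns a general density, for the same construction and under the same hypothesis.

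Let $\mathcal B=B(1)\times\dots\times B(d)$, where $B(k)=[a_k,b_k]$ and $a_k<b_k$, and let $\mu$ have density $g$ on $\mathcal B$. For $x\in\mathcal B$, write $g_k(\cdot|x)$ for the probability density on $B(k)$ proportional to
$$y\mapsto g(x_1,\dots,x_{k-1},y,x_{k+1},\dots,x_d).$$
On the $\mu$-null set where this function cannot be normalized, fix any Borel version. A *Gibbs update* of $x$ at site $k$ replaces $x_k$ by a draw from $g_k(\cdot|x)$. The *Gibbs sampler* is the Markov chain that performs these updates at independent, uniformly chosen sites. By Fubini's theorem every update preserves $\mu$.

For each starting time $s$, FFG follow a box $\eta_{[s,t]}$ recording coordinates at time $t$ that are determined without knowledge of the state at time $s$. When $s$ is moved back, the rule that turns a uniform variable into a coordinate is refined. The chain is therefore not driven by a fixed sequence of random maps of $\mathcal B$, and the theorem of Propp and Wilson (1996) does not apply as it stands. The original proof handles this with two couplings. One has countably many layers and gives the transition law of the limit process. The other has finitely many layers and a residual distribution, and drives the chain started from a given state.

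Our observation is that the residual distribution is the layer belonging to one more box, the singleton that holds the current state. The boxes and the chain then form a finite decreasing sequence, updated by a single rule, and the chain lies in the boxes by construction. The limit process needs no analysis of its own, because it inherits its whole law from a chain started in equilibrium. The coupling with countably many layers is never used.

The layered update is due to FFG. It is related to the multigamma coupler of Murdoch and Green (1998) and to the construction of Comets, Fernández and Ferrari (2002). Tracking sets of possible values is the bounding chain method of Häggström and Nelander (1999) and Huber (2004). Comparing the output with a chain started in the remote past is the idea of Propp and Wilson (1996). Our contribution is the reduction to a single rule on finite nests, and the removal of steps that it allows.

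Section 2 defines the rule and Section 3 proves the theorem. Sections 4 and 5, which the proof does not use, treat the algorithm and the normal case. Section 6 matches our notation with that of FFG and compares the proofs.

## 2. Coupling nested boxes

A *box* is a product $\xi(1)\times\dots\times\xi(d)$ in which each side $\xi(k)$ is either $B(k)$ or a single point of $B(k)$. We identify $\{x\}$ with $x$. A *nest* is a finite sequence of boxes $\xi_1\supset\dots\supset\xi_n$.

Fix a nest, a site $k$ and a number $u\in(0,1]$. Set $m_0=0$, $R_0=0$ and
$$m_j(y)=\inf_{x\in\xi_j}g_k(y|x),\qquad R_j=\int_{B(k)}m_j,\qquad D_j(y)=R_{j-1}+\int_{a_k}^y(m_j-m_{j-1}). \tag{1}$$
As in FFG, the infima are taken to be measurable in $(y,\xi_j)$. This is automatic for continuous positive $g$. For arbitrary Borel $g$ it holds in the sense of universal measurability, which suffices (Bertsekas and Shreve (1978), Chapter 7).

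The functions $m_j$ increase with $j$, so $D_j$ rises continuously from $R_{j-1}$ to $R_j\le 1$. Put
$$Y(u)=\min\{y\in B(k): D_j(y)\ge u\}\qquad\text{when } R_{j-1}<u\le R_j. \tag{2}$$
The *updated box* $\xi_j'$ has the same sides as $\xi_j$, except that
$$\xi_j'(k)=\begin{cases}\{Y(u)\}&\text{if }u\le R_j,\\ B(k)&\text{if }u>R_j.\end{cases} \tag{3}$$

**Lemma 1.**

*(a) The updated boxes form a nest, and $\xi_j'$ does not depend on $\xi_{j+1},\dots,\xi_n$.*

*(b) If $U$ is uniform on $(0,1]$, then $\mathbb P(U\le R_j,\ Y(U)\le y)=\int_{a_k}^y m_j$. In particular, if $\xi_j$ is a point $x$, then $\xi_j'$ is a point for every $u$, and for $u=U$ it is a Gibbs update of $x$ at site $k$.*

**Proof.** (a) All boxes are offered the same value $Y(u)$, and the thresholds $R_j$ increase. When $u\le R_j$, this value is computed from $m_1,\dots,m_j$ alone.

(b) The numbers $u\in(R_{i-1},R_i]$ with $Y(u)\le y$ form the interval $(R_{i-1},D_i(y)]$, of length $\int_{a_k}^y(m_i-m_{i-1})$. Sum over $i\le j$. If $\xi_j=\{x\}$, then $m_j=g_k(\cdot|x)$ and $R_j=1$. $\square$

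## 3. The stationary Gibbs sampler

Let $U_t$ and $\kappa(t)$, $t\in\mathbb Z$, be independent and uniform on $(0,1]$ and $\{1,\dots,d\}$ respectively. At time $t$, update a nest with $(k,u)=(\kappa(t),U_t)$ and put a new copy of $\mathcal B$ in front:
$$F_t(\xi_1,\dots,\xi_n)=(\mathcal B,\xi_1',\dots,\xi_n').$$
For $s\le t$ and $x\in\mathcal B$, name the entries of the resulting nest by
$$\big(\eta_{[t,t]},\ \eta_{[t-1,t]},\ \dots,\ \eta_{[s,t]},\ \zeta^x_{[s,t]}\big)=F_t\circ\dots\circ F_{s+1}\big(\mathcal B,\{x\}\big). \tag{4}$$
By Lemma 1(a), the box $\eta_{[r,t]}$ is the last entry of $F_t\circ\dots\circ F_{r+1}(\mathcal B)$, so it depends neither on $x$ nor on $s\le r$. Since $(U_t,\kappa(t))$ is independent of everything before time $t$, Lemma 1(b) shows that $(\zeta^x_{[s,t]})_{t\ge s}$ is a Gibbs sampler started at $x$.

Finally, let
$$\tau(t)=\sup\{s<t:\eta_{[s,t]}\text{ is a point}\},\qquad \zeta_t=\eta_{[\tau(t),t]}\quad\text{if }\tau(t)>-\infty. \tag{5}$$
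These are exactly the processes of FFG; Section 6 lists the correspondence.

**Theorem 1** (FFG, Theorem 1). *Suppose that $\tau(t)>-\infty$ almost surely for every $t$. Then $(\zeta_t)_{t\in\mathbb Z}$ is a stationary Gibbs sampler with marginal $\mu$, the sampler has no other invariant probability, and for $s\le t$,*
$$\sup_{x\in\mathcal B}\mathbb P\big(\zeta^x_{[s,t]}\ne\zeta_t\big)\le\mathbb P(\tau(t)<s). \tag{6}$$

**Proof.** Suppose that $\tau(t)\ge s$. The box $\eta_{[\tau(t),t]}$ is a point, so by Lemma 1(b) the box $\eta_{[\tau(t),r]}$ is a point for every $r\ge t$. By nesting, this point is both $\zeta_r$ and $\zeta^x_{[s,r]}$. Thus
$$\tau(t)\ge s\quad\Longrightarrow\quad \zeta^x_{[s,r]}=\zeta_r\ \text{ for all }x\in\mathcal B\text{ and }r\ge t, \tag{7}$$
which gives (6).

Let $\nu$ be any invariant probability, and let $P_\nu$ be the path law of the Gibbs sampler started from $\nu$. Take $X\sim\nu$ independent of the $U$'s and $\kappa$'s. For every $s\le t$, the path $(\zeta^X_{[s,r]})_{r\ge t}$ has law $P_\nu$. Hence, by (7), every measurable set of paths $A$ satisfies
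$$\big|\mathbb P\big((\zeta_r)_{r\ge t}\in A\big)-P_\nu(A)\big|\le\mathbb P(\tau(t)<s)\longrightarrow0\qquad(s\to-\infty).$$
So $(\zeta_r)_{r\ge t}$ has law $P_\nu$ for every $t$ and every invariant $\nu$. Taking $\nu=\mu$ gives the first assertion, and comparing marginals shows that every invariant $\nu$ equals $\mu$. $\square$

**Remark.** The two paths compared in the proof use the same sites, so the same inequality identifies the joint law of $\zeta$ and $\kappa$. Given the past and $\kappa(t)=k$, the point $\zeta_t$ is a Gibbs update of $\zeta_{t-1}$ at site $k$.

The next lemma recovers the sufficient condition of FFG. Its first inequality is the submultiplicativity argument of Propp and Wilson (1996). Write
$$q_n=\mathbb P(\tau(0)<-n),\qquad \varepsilon_k=\int_{B(k)}\inf_{x\in\mathcal B}g_k(y|x)\,dy.$$

**Lemma 2.** *We have $\mathbb P(\tau(t)<s)=q_{t-s}$, and*
$$q_{n+n'}\le q_nq_{n'},\qquad q_d\le1-\frac{d!}{d^d}\prod_{k=1}^d\varepsilon_k.$$
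*If $q_n<1$ for some $n$, and in particular if all $\varepsilon_k>0$, then Theorem 1 applies and the bound (6) decays exponentially in $t-s$.*

**Proof.** The event $\{\tau(t)\ge s\}$ says that $\eta_{[s,t]}$ is a point. It is determined by the variables with times in $(s,t]$, and its probability depends only on $t-s$.

If $\eta_{[-n,0]}$ is a point, then so is $\eta_{[-n-n',0]}$, by nesting. The same conclusion holds if $\eta_{[-n-n',-n]}$ is a point, by Lemma 1(b). These two events are independent, which gives the first inequality.

Every nest in (4) begins with $\mathcal B$, so all the thresholds $R_1,R_2,\dots$ at time $t$ are at least $\varepsilon_{\kappa(t)}$. Therefore $\eta_{[-d,0]}$ is a point whenever its $d$ updates visit all the sites and each has $U_t\le\varepsilon_{\kappa(t)}$. This gives the second inequality. The last assertion follows from $q_N\le q_n^{\lfloor N/n\rfloor}$. $\square$

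## 4. A faster simulation algorithm

Assume the hypothesis of Theorem 1 and put $T=-\tau(0)$. Moving the starting time back one unit per pass, as FFG do, takes about $T^2/2$ box updates. Lemma 1 holds for every nest, so we may instead insert $\mathcal B$ only at the times $-1,-2,-4,\dots$. This is the doubling schedule of Propp and Wilson (1996).

Let $\eta^\ell_t$ be the state at time $t$ of the box inserted at time $-2^\ell$. Perform the following pass for $\ell=0,1,2,\dots$, always reusing the same variables $(U_t,\kappa(t))$.

1. Set $\eta^\ell_{-2^\ell}=\mathcal B$.
2. For $t=-2^\ell+1,\dots,0$, obtain $\eta^\ell_t$ from $\eta^\ell_{t-1}$ by (3). This box follows $\eta^{\ell-1}_{t-1}$ in the nest if the latter is defined, and is first otherwise.
3. If $\eta^\ell_0$ is a point, return it and stop.

Each pass needs only the preceding one. In the notation of (1), either $U_t\le R_{j-1}$ and the new side is copied from the preceding pass, or it is computed from $m_{j-1}$ and $m_j$.

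**Proposition 1.** *Let $L$ be the index of the last pass and $Z$ the output. Then $(L,Z)$ has the law of $(\lceil\log_2T\rceil,\zeta_0)$. In particular $Z\sim\mu$, and the number of box updates is stochastically smaller than $4T$.*

**Proof.** By Lemma 1(b), the conditional law of an updated box depends only on that box, and not on the rest of the nest. So $\eta^\ell_0$ and $\eta_{[-2^\ell,0]}$ both result from $2^\ell$ steps of the same Markov chain started at $\mathcal B$. The boxes $\eta_0^\ell$ decrease with $\ell$, and therefore
$$\mathbb P(L\le\ell,\ Z\in A)=\mathbb P(\eta^\ell_0\text{ is a point of }A)=\mathbb P(T\le2^\ell,\ \zeta_0\in A).$$
The number of updates is $2^{L+1}-1$, and $2^{\lceil\log_2T\rceil+1}<4T$. $\square$

## 5. The truncated normal case

**One coordinate.** Fix $a<b$ and $\sigma>0$. For $y\in[a,b]$ let
$$h(y;\theta)=\frac{e^{-(y-\theta)^2/2\sigma^2}}{A(\theta)},\qquad A(\theta)=\int_a^be^{-(z-\theta)^2/2\sigma^2}dz.$$
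FFG derive the following formula from two auxiliary lemmas on the crossing points of these densities. We deduce it below from the convexity of Laplace transforms.

**Proposition 2** (FFG, Proposition 1). *For $\theta^-<\theta^+$, the infimum of $h(y;\theta)$ over $\theta\in[\theta^-,\theta^+]$ is $h(y;\theta^+)$ if $y<y^*$ and $h(y;\theta^-)$ if $y\ge y^*$, where*
$$y^*=\frac{\theta^-+\theta^+}{2}-\frac{\sigma^2}{\theta^+-\theta^-}\ln\frac{A(\theta^-)}{A(\theta^+)}.$$

**Several coordinates.** Let $\mu$ be the normal law with mean $v$ and inverse covariance matrix $(c_{ki})$, conditioned on $\mathcal B$. Completing the square gives $g_k(\cdot|x)=h(\cdot;\theta_k(x))$ on $B(k)$, with
$$\sigma^2=\frac1{c_{kk}},\qquad\theta_k(x)=v_k-\frac1{c_{kk}}\sum_{i\ne k}c_{ki}(x_i-v_i).$$
The affine function $\theta_k$ maps each box onto a compact interval, possibly a single point. Hence Proposition 2 gives every $m_j$ in (1) explicitly and shows that it is positive. All $\varepsilon_k$ are then positive, so Theorem 1 and Proposition 1 apply.

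**Proof of Proposition 2.** The function
$$\theta\mapsto\frac1{h(y;\theta)}=\int_a^b\exp\Big(\frac{(y-z)(y+z-2\theta)}{2\sigma^2}\Big)dz$$
is convex, being an integral of exponentials of affine functions. Its maximum over $[\theta^-,\theta^+]$ is therefore attained at an endpoint. The identity
$$\frac{h(y;\theta^+)}{h(y;\theta^-)}=\exp\Big(\frac{(\theta^+-\theta^-)(y-y^*)}{\sigma^2}\Big)$$
determines which one. $\square$

## 6. Comparison with earlier arguments

Labels such as [17] refer to equations in the arXiv version of FFG.

**The processes are the same.** At time $t$, the nest updated in (4) consists of $\xi_j=\eta_{[t-j,t-1]}$ for $1\le j\le t-s$, followed by the point $\zeta^x_{[s,t-1]}$. In the notation of FFG,
$$R_j=R_{[t-j,t]},\qquad D_j=D_{[t-j,t]}\quad(j\le t-s),\qquad D_{t-s+1}=\hat G_{[s,t]}\big(\cdot\,|\,\zeta^x_{[s,t-1]}\big).$$
The cases $U_t\le R_{j-1}$, $R_{j-1}<U_t\le R_j$ and $U_t>R_j$ of (3) are the three terms of their box recursion [17]. Their recursion [26] for the chain is (2) written as a sum. In [26] the intervals are to be read as half-open and $D_{[n+1,t]}$ as $D_{[n,t]}$, as in [24]; the printed index is a misprint, since $D_{[t,t]}\equiv0$. Our definitions (5) are their [22] and [23].

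FFG also express $\zeta_t$ by the series [24]. To recover it, take $s=\tau(t-1)$. Then $\eta_{[s,t-1]}=\{\zeta_{t-1}\}$ and $R_{[n,t]}=1$ for $n\le s$, so the terms with $n<s$ vanish. The remaining terms add up to $Y(U_t)$, which is the updated coordinate of $\eta_{[s,t]}=\{\zeta_t\}$.

**The original proof.** The only earlier proof of Theorem 1 that we know is that of FFG. It has four parts.

1. Stationarity is deduced from the shift covariance of the boxes.
2. The limit $R_{[n,t]}\to1$ gives the series [24]. The conditional law [29] of this series, which rests on a countable family of maximal couplings, shows that $\zeta$ has the Gibbs transitions.
3. A second recursion defines the chains $\zeta^x_{[s,t]}$. One needs them to be Gibbs samplers and to agree with $\zeta_t$ once the boxes are points; both facts are used without a separate verification.
4. A passage to the limit identifies the marginal and gives uniqueness.

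Our proof omits the first two parts, whose conclusions come out of the last part once it is applied to whole paths. The second recursion of the third part is absorbed into the box recursion, and Lemma 1 supplies both of the facts needed there.

**Chains with infinite memory.** De Santis and Piccioni (2010, Proposition 1) prove an analogous statement for a fixed coupling function on a countable alphabet, treating stationarity, the transition law and uniqueness in turn. De Santis, Laxa and Löcherbach (2025) use a layered recursion of the same kind as that of FFG, with a symbol for unknown values, again on a countable alphabet. Neither result is used here.

## 7. Final remarks

Statement (7) is slightly stronger than (6), since a single event covers all initial states and all later times.

Lemma 1 and (7) hold for each fixed sequence of sites, and every single-site update preserves $\mu$. The proof therefore also gives $\zeta_t\sim\mu$ for any deterministic schedule under which $\tau(t)>-\infty$ almost surely. This applies to the periodic schedule, which FFG allow in their algorithm although their theorem is stated for random sites.
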